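\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newenvironment{claimproof}{\begin{proof}[Proof of the claim]\renewcommand{\qedsymbol}{$\lhd$}}{\end{proof}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\IntCone}{\mathsf{IntCone}}
\newcommand{\cone}{\mathsf{cone}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\PIC}{\textsc{Point in Cone}}
\newcommand{\SSum}{\textsc{Subset Sum}}
\newcommand{\BP}{\textsc{Bin Packing}}
\newcommand{\fr}[1]{\langle #1\rangle}

\title{Point in Cone is Double-Exponentially ETH-Hard for Lattice Simplices, Even After Dilation by $\lfloor 0.99d\rfloor$}
\author{Claude}
\date{Autonomous unpublished manuscript}

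\begin{document}
\maketitle

\begin{abstract}
Given a bounded polytope $\Pc\subseteq\RR^d$ and a point $q\in\ZZ^d$, the \PIC{} problem asks whether $q$ is a sum of integer points of $\Pc$. Kowalik, Lassota, Majewski, Pilipczuk and Soko\l{}owski proved that, under the ETH, it cannot be solved in time $\enc(\Pc,q)^{2^{o(d)}}$, where $\enc(\Pc,q)$ is the input size. In contrast, the problem is polynomial-time solvable when $\Pc$ is a lattice polytope dilated by an integer factor of at least $d-1$.

We determine how far the lower bound extends towards this threshold. It holds for lattice simplices, and it still holds when they are dilated by $\lfloor\alpha d\rfloor$, for any fixed rational $\alpha\in(0,1)$. More generally, for lattice polytopes dilated by $d-s$, where $1\le s<d$, we solve the problem in time $\enc(\Pc,q)^{(2d/s)^{\Oh(s)}}$. Under the ETH this is optimal up to the hidden constant, already for simplices, along every efficiently computable $s=s(d)\geq128$ with $s$ and $d-s$ nondecreasing. Unconditionally, for $128\le s<d$ the number of distinct summands needed in the worst case is $(2d/s)^{\Theta(s)}$.
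\end{abstract}

\section{Introduction}

Consider a bounded polytope $\Pc\subseteq\RR^d$ and a point $q\in\ZZ^d$, and suppose we want to know whether $q$ is a sum of integer points of $\Pc$, with repetitions allowed. This is the \PIC{} problem. Goemans and Rothvoss~\cite{GR} solved it in time $\enc(\Pc,q)^{2^{\Oh(d)}}$, where $\enc(\Pc,q)$ is the bitsize of the input, in their work on high-multiplicity \BP. Jansen and Klein~\cite{JK} obtained time $\nu^{2^{\Oh(d)}}\cdot\enc(\Pc,q)^{\Oh(1)}$, where $\nu$ is the number of vertices of the integer hull of $\Pc$. Recently, Koana and Kumabe~\cite{KK} showed that \BP{} is fixed-parameter tractable in the number of item sizes. Jansen, Ohnesorge and Schumacher~\cite{JOS} developed their method into a $2^{2^{\Oh(d)}}\cdot\enc(\Pc,q)^{\Oh(1)}$-time algorithm for \PIC.

In general, the double exponential cannot be removed. Assuming the Exponential-Time Hypothesis (ETH), Kowalik et al.~\cite{KLMPS} excluded time $\enc(\Pc,q)^{2^{o(d)}}$, and Jansen, Ohnesorge and Pirotton~\cite{JOP} extended this to \BP. In both constructions the relevant integer points project onto the vertex set of a cube of dimension $\Omega(d)$, so the integer hull has $2^{\Omega(d)}$ vertices.

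There is, however, a classical situation in which the difficulty disappears. Call $\Pc$ a \emph{$c$-dilate} if $\Pc=c\Rc$, where $c$ is a positive integer and $\Rc$ has integer vertices. If $c\geq d-1$, then every integer point of $k\Pc$ is a sum of $k$ integer points of $\Pc$~\cite{EW,BGT}. So \PIC{} only asks for an integer $k$ with $q\in k\Pc$, which takes polynomial time, and $2d$ distinct summands always suffice~\cite{Sebo}. This decomposition property of dilates also underlies the algorithms of~\cite{KK,JOS}. The dilation factors for which it holds have been studied before, see~\cite{CHHH}.

In this work we ask how hard the problem is below the threshold $d-1$, and thus how far the lower bound of~\cite{KLMPS} can be pushed. The answer is governed by the deficit $s=d-c$.

\begin{theorem}\label{thm:lower}
Let $s=s(d)$ be an integer function, computable in time $d^{\Oh(1)}$, such that $128\le s(d)<d$ and $s(d)-s(d-1)\in\{0,1\}$ for all large $d$. Assuming the ETH, \PIC{} restricted to $(d-s)$-dilates of lattice simplices in $\RR^d$ cannot be solved in time
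\[
\enc(\Pc,q)^{\Oh\left((2d/s)^{s/512}\right)}.
\]
\end{theorem}

For $s=d-1$, this excludes time $\enc(\Pc,q)^{2^{o(d)}}$ for lattice simplices, which have $d+1$ facets and $d+1$ integer vertices. Hence the double exponential in the bound of Jansen and Klein is necessary even when $\nu=d+1$. The same running time is excluded for $\lfloor\alpha d\rfloor$-dilates, for every fixed rational $\alpha\in(0,1)$.

The next two results show that $(2d/s)^s$ is the right quantity. The \emph{support} of a representation of $q$ is the set of distinct summands in it.

\begin{theorem}\label{thm:support}
Let $1\le s<d$.
\begin{enumerate}
\item[(a)] If $\Pc\subseteq\RR^d$ is a $(d-s)$-dilate, then every sum of integer points of $\Pc$ has a representation with support of size $(2d/s)^{\Oh(s)}$.
\item[(b)] If $s\geq128$, then for some $(d-s)$-dilate $\Pc\subseteq\RR^d$ of a lattice simplex, some sum of integer points of $\Pc$ has no representation with support of size less than $(2d/s)^{s/64}$.
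\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:algo}
Given $s$ with $1\le s<d$, \PIC{} restricted to $(d-s)$-dilates in $\RR^d$ can be solved in time $\enc(\Pc,q)^{(2d/s)^{\Oh(s)}}$.
\end{theorem}

All hidden constants are absolute. In particular, time $\enc(\Pc,q)^{2^{o(d)}}$ is achievable as soon as $c=d-o(d)$. We have not optimized the constants. Our reduction gives $\mathsf{NP}$-hardness already for $c=d-13$, and we prove no hardness for $d-12\le c\le d-2$. Our simplices are not presented as knapsack polytopes, so we make no new claim about \BP.

We now describe the proofs and the earlier ideas they use. The lower bound starts from the textbook big-$M$ formulation of the condition ``at most $c$ of these inequalities are violated''. After a small perturbation, and for a suitably divisible big constant, this formulation is the $c$-dilate of a lattice simplex. Each violated inequality raises both $d$ and $c$ by one, so it does not affect the deficit. We design a choice among $m$ linear equations that costs $\Oh(m)$ dimensions but only $\Oh(1)$ deficit. Then $\Theta(s)$ such choices with $m\approx 2d/s$ address a table of $(2d/s)^{\Omega(s)}$ numbers. As in~\cite{KLMPS}, these numbers form a subset sum instance. Using powers of a large base to force every table entry into the sum goes back to~\cite[Section~8]{GR}. Computing these powers digit by digit comes from~\cite{JPT}. Storing the instance in one integer, and fixing the totals of the auxiliary variables in advance, are ideas used in~\cite{JOP}.

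Theorem~\ref{thm:support}(a) refines the parity argument of Eisenbrand and Shmonin~\cite{ES}: we show that only $(2d/s)^{\Oh(s)}$ of the $2^d$ parity classes are needed. Like Jansen and Klein~\cite{JK}, we merge summands by taking fractional parts of their coefficients. When merging is obstructed, the relevant points of $\Rc$ project onto the vertices of a standard simplex along $\Oh(s)$ dimensions. This is analogous to the Cayley decompositions of lattice polytopes of small degree~\cite{HNP,Cayley}, although we do not use those results. Theorem~\ref{thm:algo} follows by inserting the support bound into the method of~\cite{KK,JOS}, so its proof is deferred to Appendix~\ref{app:algo}.

Finally, we note that Jansen and Klein~\cite{JK} already proved a doubly-exponential bound for lattice simplices. It concerns the total multiplicity of summands that are not vertices. Their target is a multiple of a single integer point of $\Pc$, so it gives no lower bound on the support or on the running time.

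\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $[n]_0=\{0,\dots,n-1\}$. The fractional part of a real $x$ is $\{x\}$. For $1\le s\le d$ put
\[
F(d,s)=(2d/s)^s .
\]
Clearly $F(d,s)\geq2^s$. Also $F(d,s)\geq 2d$, because $\log F$ is concave in $s$ and the inequality holds for $s=1$ and $s=d$.

\paragraph{Cones.}
For a finite set $X\subseteq\RR^d$, let $\cone(X)$ and $\IntCone(X)$ be the sets of its nonnegative real and nonnegative integer combinations. By Carath\'eodory's theorem, every point of $\cone(X)$ is a nonnegative combination of linearly independent elements of $X$.

\paragraph{Polytopes.}
Polytopes are bounded and are given by linear inequalities with integer coefficients, written in binary. A \emph{lattice polytope} is one whose vertices are integer points. We study the following problem.

\begin{center}
\fbox{\parbox{0.9\textwidth}{\PIC\\[2pt]
\textbf{Input:} A polytope $\Pc\subseteq\RR^d$ and a point $q\in\ZZ^d$.\\
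\textbf{Question:} Does $q$ belong to $\IntCone(\Pc\cap\ZZ^d)$?}}
\end{center}

\begin{theorem}[\cite{ES}]\label{thm:ES}
For every polytope $\Pc\subseteq\RR^d$, every point of $\IntCone(\Pc\cap\ZZ^d)$ has a representation with support of size at most $2^d$.
\end{theorem}

\paragraph{ETH and Subset Sum.}
The ETH~\cite{IPZ} asserts that, for some $\delta>0$, \textsc{3-SAT} on $n$ variables has no $\Oh(2^{\delta n})$-time algorithm. In \SSum{} we are given $n$ positive integers and a target $t$, and we ask whether some subset sums to $t$. We may assume that no number exceeds $t$. We use the ETH only through the following standard fact.

\begin{theorem}[see {\cite[Theorem~2]{KLMPS}}]\label{thm:ss}
Assuming the ETH, \SSum{} with $n$ numbers and $t\le2^{\Oh(n)}$ cannot be solved in time $2^{o(n)}$.
\end{theorem}

\section{Reduction}\label{sec:reduction}

In this section we prove Theorem~\ref{thm:lower} and Theorem~\ref{thm:support}(b). Both follow from one construction.

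\begin{lemma}\label{lem:red}
Let $b,m\geq2$ and $c,d$ be integers with $c\geq2(m-1)b$ and $d-c\geq5b+3$, and let $N=m^{b-1}$. Given an instance $\Ic$ of \SSum{} with $n\le N/2$ numbers, one can compute a lattice simplex $\Delta\subseteq\RR^d$ and a point $q\in\ZZ^d$ such that $q\in\IntCone(c\Delta\cap\ZZ^d)$ if and only if $\Ic$ is a \textsc{Yes}-instance. Every representation of $q$ has support of size at least $N$. The computation takes time polynomial in $d$, $N$ and the size of~$\Ic$.
\end{lemma}

Pad the numbers of $\Ic$ with zeros to a list $a_0,\dots,a_{N-1}$. Let $A\geq1$ be their sum, and let $t$ be the target. The list contains at least $n$ zeros. So $\Ic$ is a \textsc{Yes}-instance if and only if $\sum_{i\in I}a_i=t$ for some $I\subseteq[N]_0$ with $|I|=n$.

\paragraph{The selector.}
Let $R=2N+3$, and define the increasing sequence $U_0=0$, $U_1=1$, $U_{j+1}=RU_j-U_{j-1}$. For $0\le j\le m+1$ put $p_j=(1,U_j,U_{m+1-j})$. Then
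\[
p_{j-1}+p_{j+1}=Rp_j-(R-2,0,0)\qquad\text{for }j\in[m].
\]
Hence the lattice $\Gamma_0\subseteq\ZZ^3$ generated by $p_j$, $p_{j+1}$ and $(R-2,0,0)$ is the same for all $0\le j\le m$. Taking $j=0$ shows that it has full rank. For $j\in[m]$ define
\[
f_j(k,x,y)=U_{m+1-j}\,x+U_j\,y-2U_jU_{m+1-j}\,k .
\]

\begin{claim}\label{cl:selector}
Let $(k,x,y)\in\Gamma_0$ with $1\le k\le N$ and $x,y\geq0$, and let $j\in[m]$. Then $f_j(k,x,y)=0$ if $(k,x,y)=kp_j$, and $f_j(k,x,y)\geq1$ otherwise.
\end{claim}

\begin{claimproof}
Clearly $f_j(kp_j)=0$. Suppose that $f_j(k,x,y)\le0$, and write
\[
(k,x,y)=\gamma_1p_j+\gamma_2p_{j+1}+\gamma_3(R-2,0,0)
\]
with integer coefficients. Then $U_{m+1-j}x-U_jy=\gamma_2\delta$, where
\[
\delta=U_{j+1}U_{m+1-j}-U_jU_{m-j}\geq(R-2)U_jU_{m+1-j}.
\]
Here we used $U_{j+1}\geq(R-1)U_j$. Since $x,y\geq0$, we get
\[
|\gamma_2|\delta\le U_{m+1-j}x+U_jy\le2NU_jU_{m+1-j}<\delta,
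\]
so $\gamma_2=0$. Now $x\geq0$ gives $\gamma_1\geq0$, and $f_j\le0$ gives $\gamma_1\le k$. The number $k-\gamma_1=\gamma_3(R-2)$ thus lies between $0$ and $N<R-2$. So $\gamma_3=0$ and $\gamma_1=k$.
\end{claimproof}

\paragraph{The table.}
Let $M=NA+1$, and put
\[
Z=\sum_{i\in[N]_0}a_iM^{N-1-i},\qquad \rho_i=\sum_{i<i'<N}a_{i'}M^{N-1+i-i'}\quad\text{for }i\in[N]_0 .
\]
Then
\begin{equation}\label{eq:table}
ZM^i\equiv a_iM^{N-1}+\rho_i\pmod{M^N},\qquad\sum_{i}\rho_i\le NAM^{N-2}<M^{N-1}.
\end{equation}

Let $D=d-c-2b\geq3b+3$. We name $3b+3$ of the coordinates of a vector $g\in\RR^D$ as
\[
k,\qquad x_1,y_1,\dots,x_b,y_b,\qquad z_1,\dots,z_{b-1},\qquad\alpha,\alpha',\rho.
\]
The remaining coordinates are dummies, and $z_0$ is another name for $k$. Let $\Gamma$ be the full-rank lattice of all $g\in\ZZ^D$ such that $(k,x_l,y_l)\in\Gamma_0$ for every $l\in[b]$, and
\begin{equation}\label{eq:cong}
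Zz_{b-1}\equiv(\alpha+\alpha')M^{N-1}+\rho\pmod{M^N}.
\end{equation}
For $l\in[b]$ and $j\in[m]$ define the linear form
\[
e_{l,j}(g)=\begin{cases}
z_l-M^{(j-1)m^{l-1}}z_{l-1}&\text{if }l<b,\\
\alpha'&\text{if }l=b\text{ and }j=1,\\
\alpha&\text{if }l=b\text{ and }j>1.
\end{cases}
\]
Call $g\in\Gamma$ \emph{consistent} if $k\geq1$ and for every $l\in[b]$ there is $j_l\in[m]$ with $(k,x_l,y_l)=kp_{j_l}$ and $e_{l,j_l}(g)=0$. The \emph{address} of such a vector is $i=\sum_{l<b}(j_l-1)m^{l-1}\in[N]_0$. A consistent vector with address $i$ has $z_{b-1}=kM^i$, and one of $\alpha,\alpha'$ is zero.

For $i\in[N]_0$ and $j\in\{1,2\}$ we define a vector $g_{i,j}$. Let $j_1,\dots,j_{b-1}$ correspond to the address $i$, and let $j_b=j$. Set $(k,x_l,y_l)=p_{j_l}$, $z_l=M^{i\bmod m^l}$ and $\rho=\rho_i$, and set the dummies to zero. Finally, set $(\alpha,\alpha')=(a_i,0)$ if $j=1$ and $(\alpha,\alpha')=(0,a_i)$ if $j=2$. By~\eqref{eq:table} we have $g_{i,j}\in\Gamma$, and $g_{i,j}$ is consistent. The two values of $j$ stand for taking and for skipping $a_i$.

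\paragraph{The simplex.}
Let $\Omega$ be the largest coordinate sum of a vector $g_{i,j}$. Let $K\subseteq\RR^D$ be the cone in which the coordinates other than $k$ are nonnegative and have sum at most $\Omega k$. It contains all $g_{i,j}$, and it is generated by $D$ linearly independent integer vectors $r_1,\dots,r_D$, each with $k=1$. Let $K_N$ be the bounded part of $K$ where $k\le N$.

Choose an integer $\Theta$ larger than every $|e_{l,j}|$ on $K_N$. Let $L=c+2b$, so that $L\geq2mb$ and $D+L=d$. Let $u_1,\dots,u_L$ be the list consisting of the $2mb$ linear forms
\[
\Theta f_j(k,x_l,y_l)\pm e_{l,j}(g)\qquad\text{for }l\in[b],\ j\in[m],
\]
followed by $L-2mb$ copies of the form $k$.

\begin{claim}\label{cl:forms}
Let $g\in\Gamma\cap K_N$ be nonzero. If $g$ is consistent, then exactly $c$ of the values $u_1(g),\dots,u_L(g)$ are positive, and the others are zero. Otherwise, more than $c$ of them are positive.
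\end{claim}

\begin{claimproof}
We have $k\geq1$, so the copies of $k$ are positive. By Claim~\ref{cl:selector} and the choice of $\Theta$, both forms indexed by $(l,j)$ are positive unless $(k,x_l,y_l)=kp_j$. For each $l$ this happens for at most one $j$. In that case both forms are zero if $e_{l,j}(g)=0$, and one is positive otherwise. So at most $2b$ values are nonpositive, with equality exactly when $g$ is consistent.
\end{claimproof}

Choose a multiple $Q$ of $M^N\det\Gamma_0$ that is larger than $\sum_\iota|u_\iota|$ on $K_N$. Note that $Q\ZZ^D\subseteq\Gamma$. Define $\Delta$ as the set of all $(g,w)\in K\times\RR^L$ such that
\[
w_\iota\geq\frac{u_\iota(g)}{Q}\quad\text{for }\iota\in[L],\qquad\frac kQ+\sum_{\iota\in[L]}\Bigl(w_\iota-\frac{u_\iota(g)}{Q}\Bigr)\le1 .
\]
The dilate $c\Delta$ is obtained by replacing the last $1$ with $c$. Let $w(g)\in\{0,1\}^L$ be the indicator vector of the indices $\iota$ with $u_\iota(g)>0$.

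\begin{claim}\label{cl:simplex}
The set $\Delta$ is a $d$-dimensional simplex with vertices in $\Gamma\times\ZZ^L$, and $c\Delta$ contains all the points $(g_{i,j},w(g_{i,j}))$. Moreover, if $(g,w)\in c\Delta\cap(\Gamma\times\ZZ^L)$ and $1\le k\le N$, then $g$ is consistent.
\end{claim}

\begin{claimproof}
Write $u=(u_1,\dots,u_L)$. In the coordinates $g$ and $\bar w=w-u(g)/Q$, the set $\Delta$ is given by $g\in K$, $\bar w\geq0$ and $k/Q+\sum_\iota\bar w_\iota\le1$. So it is a simplex. In the original coordinates, its vertices are the origin, the $L$ unit vectors in the $w$-coordinates, and the points $(Qr_i,u(r_i))$ for $i\in[D]$. All of them lie in $\Gamma\times\ZZ^L$.

Let $g=g_{i,j}$. Then $w(g)\geq u(g)/Q$ by the choice of $Q$. By Claim~\ref{cl:forms}, the entries of $w(g)$ sum to $c$, and $\sum_\iota u_\iota(g)\geq1=k$. Hence $(g,w(g))\in c\Delta$.

For the last assertion, $w_\iota$ is an integer with $w_\iota\geq u_\iota(g)/Q>-1$, so $w\geq w(g)$. Also $\sum_\iota w_\iota\le c+\sum_\iota u_\iota(g)/Q<c+1$. Thus at most $c$ values $u_\iota(g)$ are positive, and Claim~\ref{cl:forms} applies.
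\end{claimproof}

\paragraph{The target.}
For $I\subseteq[N]_0$ put
\[
q_I=\sum_{i\in I}(g_{i,1},w(g_{i,1}))+\sum_{i\notin I}(g_{i,2},w(g_{i,2})).
\]
Apart from $\alpha$ and $\alpha'$, each coordinate of $(g_{i,j},w(g_{i,j}))$ depends only on $i$ or only on $j$. So these coordinates of $q_I$ depend only on $|I|$. Let $q$ be obtained from $q_{[n]_0}$ by setting $(\alpha,\alpha')=(t,A-t)$. This preserves $\alpha+\alpha'$, so $q\in\Gamma\times\ZZ^L$.

\begin{claim}\label{cl:equiv}
The point $q$ is a sum of points of $c\Delta\cap(\Gamma\times\ZZ^L)$ if and only if $\Ic$ is a \textsc{Yes}-instance. Every such sum has at least $N$ distinct summands.
\end{claim}

\begin{claimproof}
If $|I|=n$ and $\sum_{i\in I}a_i=t$, then $q=q_I$, and we are done by Claim~\ref{cl:simplex}.

Conversely, consider any such sum. The $g$-coordinates of all summands are nonnegative, and their values of $k$ add up to $N$. Summands with $k=0$ have $g=0$. All other summands are consistent by Claim~\ref{cl:simplex}. Let $\kappa_i$ be the total of $k$ over the summands with address $i$. The coordinate $z_{b-1}$ gives $\sum_i\kappa_iM^i=\sum_iM^i$. As $0\le\kappa_i\le N<M$, we get $\kappa_i=1$ for all $i$. So each of the $N$ addresses belongs to exactly one summand, and this summand has $k=1$.

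Comparing with $q$, the summand with address $i$ satisfies $0\le\alpha+\alpha'\le A<M$ and $0\le\rho\le\sum_{i'}\rho_{i'}<M^{N-1}$. It also has $z_{b-1}=M^i$, so \eqref{eq:table} and~\eqref{eq:cong} force $\alpha+\alpha'=a_i$. One of $\alpha,\alpha'$ is zero, so $\alpha\in\{0,a_i\}$. These values of $\alpha$ sum to $t$, hence $\Ic$ is a \textsc{Yes}-instance.
\end{claimproof}

All numbers above have bitsize polynomial in $d$, $N$ and the size of $\Ic$. The lattice $\Gamma$ is defined by explicit congruences, so a basis of it can be computed in polynomial time using the Hermite normal form. Expressing $\Delta$ and $q$ in a basis of $\Gamma\times\ZZ^L$ completes the proof of Lemma~\ref{lem:red}. The choice $b=2$, $m=2n$, $c=4(m-1)$ and $d=c+13$ gives the $\mathsf{NP}$-hardness mentioned in the introduction.

It remains to choose the parameters in general.

\begin{claim}\label{cl:param}
Let $128\le s<d$. The hypotheses of Lemma~\ref{lem:red} on $b,m,c,d$ can be met with $c$ a multiple of $d-s$ and with $F(d,s)^{1/64}\le N\le F(d,s)$.
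\end{claim}

\begin{claimproof}
If $d-s\geq d/4$, let $c=d-s$. Otherwise, let $c$ be the largest multiple of $d-s$ that is at most $d/2$. In both cases $c\geq d/4$, and $s'=d-c$ satisfies $64\le s/2\le s'\le s$. Take $b=\lfloor s'/16\rfloor$ and $m=\lceil2d/s'\rceil$. Then $5b+3\le s'$ and $2(m-1)b\le d/4\le c$. The bounds on $N=m^{b-1}$ follow from $s/64\le s'/32\le b-1\le s/16$ and $2d/s\le m\le(2d/s)^3$.
\end{claimproof}

Since $d-s$ divides $c$, the simplex $c\Delta$ is also a $(d-s)$-dilate of a lattice simplex. Applying Lemma~\ref{lem:red} to the instance with the single number $1$ and target $1$ proves Theorem~\ref{thm:support}(b).

We can now prove Theorem~\ref{thm:lower}. Write $F_d=F(d,s(d))$. For large $d$ we have $s(d)\le2s(d-1)$ and $2d/s(d)\le(2(d-1)/s(d-1))^2$, so $F_d\le F_{d-1}^4$. Take an instance of \SSum{} with $n$ numbers and $t\le2^{\Oh(n)}$, where $n$ is large. Find the least $d$ with $F_d\geq(2n)^{64}$. Then $d\le F_d\le(2n)^{256}$. By Claim~\ref{cl:param} and Lemma~\ref{lem:red}, in time $n^{\Oh(1)}$ we obtain an equivalent instance of \PIC{} on a $(d-s(d))$-dilate of a lattice simplex. An algorithm with the running time from Theorem~\ref{thm:lower} would solve it in time
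\[
n^{\Oh(F_d^{1/512})}\le n^{\Oh(\sqrt n)}=2^{o(n)},
\]
contrary to Theorem~\ref{thm:ss}. This proves Theorem~\ref{thm:lower}.

\section{Upper bound on the support}\label{sec:upper}

In this section we prove Theorem~\ref{thm:support}(a). The notation is independent of Section~\ref{sec:reduction}.

Let $\Pc=c\Rc$ with $c=d-s$. Put $n=d+1$ and $\sigma=n-c=s+1$. Call a quantity \emph{small} if it is at most $F(d,s)^{\Oh(1)}$. Then $n^{\Oh(1)}$, $2^{\Oh(\sigma)}$ and the number of subsets of $[n]$ of size $\Oh(\sigma)$ are all small. If $\sigma>n/300$, then $2^d$ is small and Theorem~\ref{thm:ES} suffices. So we assume $\sigma\le n/300$. In particular, $n\geq600$ and $c\geq(n+1)/2$.

Let $V=(\Rc\cap\ZZ^d)\times\{1\}\subseteq\ZZ^n$ and $C=\cone(V)$. The \emph{height} $h(x)$ of $x\in\RR^n$ is its last coordinate. The integer points of $\Pc$ correspond to the integer points of $C$ of height $c$. So we are given a point $q\in\ZZ^n$ that is a sum of $k$ integer points of $C$ of height $c$, and we seek such a sum with a small number of distinct summands.

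\paragraph{Decompositions.}
A point is \emph{short} if it lies in $C\cap\ZZ^n$ and has height at most $c$. A \emph{decomposition} of a point expresses it as a sum of short points, called \emph{pieces}, and elements of $V$, called \emph{units}. Both may be repeated.

\begin{claim}\label{cl:pad}
Suppose $q$ has a decomposition with at most $k$ pieces, which uses at most $m$ distinct pieces and at most $m$ distinct units. Then $q$ is a sum of integer points of $C$ of height $c$, at most $3m+1$ of them distinct.
\end{claim}

\begin{claimproof}
Add zero pieces to get exactly $k$ pieces $y_1,\dots,y_k$. List the pieces, and separately the units, so that equal ones are consecutive. There are exactly $\sum_i(c-h(y_i))$ units. Hand them out in order, adding $c-h(y_i)$ of them to $y_i$. The $i$-th and $(i+1)$-st resulting points are equal unless $y_i\neq y_{i+1}$, or $y_i=y_{i+1}$ and the units given to these two pieces are not all equal. The first case occurs at most $m$ times. The second occurs at most twice for each change in the list of units.
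\end{claimproof}

Call $q$ \emph{cheap} if it has a decomposition with at most $40n^3$ pieces and at most $40n^3$ distinct units. In that case we are done, because either $k\le40n^3$ or Claim~\ref{cl:pad} applies. \emph{From now on we assume that $q$ is not cheap.}

Fix a decomposition of $q$ with the fewest pieces $y_1,\dots,y_t$, so $t\le k$. Subject to this, maximize the number of units. Subject to both, minimize the sum of the squared Euclidean norms of all pieces and units. As in~\cite{ES}, two distinct pieces cannot be congruent modulo $2\ZZ^n$, since we could replace them by two copies of their midpoint. The same holds for units. By Claim~\ref{cl:pad}, it suffices to show that the pieces and the units occupy a small number of classes modulo $2\ZZ^n$.

\paragraph{Heavy and light points.}
Let $T=7n^2+2$. Call $x\in C$ \emph{heavy} if $q-Tx\in C$, and \emph{light} otherwise.

\begin{claim}\label{cl:light}
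If $q-\sum_i\mu_ix_i\in C$, where the $x_i$ are light and $\mu_i\geq0$, then $\sum_i\mu_i\le8n^3$.
\end{claim}

\begin{claimproof}
By Carath\'eodory's theorem for the vectors $(x_i,1)$, we may assume that at most $n+1$ coefficients are nonzero. Each is less than $T$, and $(n+1)T\le8n^3$.
\end{claimproof}

Let $H$ be the set of heavy elements of $V$. Let $W$ be its linear span, and put $r=\dim W$ and $\Lambda=W\cap\ZZ^n$. Write each piece as $y_i=\lambda_i+\eta_i$, where $\lambda_i\in\cone(V\setminus H)$ and $\eta_i$ is a positive combination of linearly independent elements of $H$. The coefficients of $\eta_i$ are less than $1$, as otherwise we could split off another unit.

Call the index $i$ \emph{typical} if $y_i$ is heavy and $h(\lambda_i)\le1/3$. By Claim~\ref{cl:light}, the number of light pieces, the number of light units and the sum $\sum_ih(\lambda_i)$ are each at most $8n^3$. Hence at most $32n^3$ indices are not typical.

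\begin{claim}\label{cl:merge}
Let $I$ consist of two or three typical indices, and let $\sum_{i\in I}\eta_i=\sum_{v\in S}\mu_vv$, where $S\subseteq H$ is linearly independent and all $\mu_v>0$. Then $\sum_{v\in S}\{\mu_v\}\geq c$.
\end{claim}

\begin{claimproof}
The point $\sum_{i\in I}\lambda_i+\sum_{v\in S}\{\mu_v\}v$ is obtained from $\sum_{i\in I}y_i$ by removing units, and it lies in $C\cap\ZZ^n$. By the minimality of $t$, its height is at least $c+1$. The points $\lambda_i$ contribute at most $1$ to this height.
\end{claimproof}

Suppose that $r\le c$. Then Claim~\ref{cl:merge} allows at most one typical index, so $t\le32n^3+1$. Rewrite the sum of the heavy units using at most $r$ elements of $H$. The integer parts of the coefficients give at most $r$ distinct units, and the fractional parts give one short point. So $q$ is cheap, a contradiction. Therefore $r>c$, that is, $n-r<\sigma$.

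\paragraph{The reservoir.}
Choose a basis $B=\{b_1,\dots,b_r\}\subseteq H$ of $W$ that spans a parallelepiped of maximum volume. Let $\ell_1,\dots,\ell_r$ be the corresponding coordinate functions on $W$. By Cramer's rule, $|\ell_j(v)|\le1$ for $v\in H$. Hence
\begin{equation}\label{eq:coord}
|\ell_j(\xi)|\le h(\xi)\qquad\text{for all }\xi\in\cone(H).
\end{equation}
For $x\in W$ put $\fr{x}=\sum_j\{\ell_j(x)\}b_j$, so that $x-\fr{x}\in\Lambda$. Let $\beta=b_1+\dots+b_r$.

The next claim says that a supply of copies of $\beta$ can absorb an integer error in $W$. The one after it extracts such a supply from $q$, leaving a remainder of height at most $2\sigma$.

\begin{claim}\label{cl:absorb}
Every $x\in\Lambda$ with $\ell_j(x)\geq1$ for all $j$ has a decomposition with two pieces and with all units in $B$.
\end{claim}

\begin{claimproof}
Let $G$ be the finite quotient of $\Lambda$ by the lattice generated by $B$. For $g\in G$ we have $h(\fr{g})+h(\fr{-g})\le r\le2c$, so at least one of $\fr g,\fr{-g}$ is short. As $\fr0$ is short, $\fr g$ is short for more than half of the elements $g\in G$. Hence there is $g$ such that both $\fr g$ and $\fr{x-g}$ are short. The coordinates of $x-\fr g-\fr{x-g}$ in the basis $B$ are integers larger than $-1$, so they are nonnegative.
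\end{claimproof}

\begin{claim}\label{cl:extract}
Let $a=0$, or let $a=y_i+y_{i'}$ for two typical indices. Then $q=a+z+\lambda+\eta$, where
\begin{itemize}
\item $z$ has a decomposition with at most $2n+1$ pieces and $(2n+1)n$ distinct units;
\item $\lambda\in C$ and $h(\lambda)\le2\sigma$;
\item $\eta\in W$ and $\ell_j(\eta)\geq5n$ for all $j\in[r]$.
\end{itemize}
\end{claim}

\begin{claimproof}
Set aside $7n$ copies of $\beta$, and let $f=q-a-7n\beta$. Since $2+7nr\le T$, the point $f$ is a convex combination of $q$ and of points $q-Tx$ with $x$ heavy. So $f\in C\cap\ZZ^n$. Starting with $z=0$, we repeat the following round.

Write $f=\sum_{v\in V}\varphi_vv$ with $\varphi\geq0$ so that the \emph{outside weight} $\sum_{v\notin B}\varphi_v$ is minimum. We take a basic optimal solution of this linear program, so at most $n$ coefficients are nonzero. Move their integer parts from $f$ to $z$, as units. Now all $\varphi_v<1$, and the outside weight is less than $n$. Let $Y=\{v\in V\setminus B:\varphi_v\geq1/2\}$. There are three cases.

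\emph{Case 1: $f$ is short.} Move $f$ to $z$ as a piece, and stop with $\lambda=0$.

\emph{Case 2: $f$ is not short and $|Y|\le n-r$.} Stop with $\lambda=\sum_{v\notin B}\varphi_vv$. The sum of $1-\varphi_v$ over the nonzero coefficients is at most $n-h(f)<\sigma$. So the coefficients below $1/2$ sum to less than $\sigma$, and $h(\lambda)\le\sigma+|Y|\le2\sigma$.

\emph{Case 3: $f$ is not short and $|Y|>n-r$.} The quotient $\ZZ^n/(2\ZZ^n+\Lambda)$ is a vector space of dimension $n-r$ over $\mathbb F_2$. So there is a nonempty set $S\subseteq Y$ with $|S|\le n-r+1$ and $\sum_{v\in S}v\in2\ZZ^n+\Lambda$. Consequently, there is an integer point
\[
p=\tfrac12\sum_{v\in S}v+\sum_j\psi_jb_j\qquad\text{with all }\psi_j\in[0,1].
\]
The integer point $\sum_{v\in S}v+\beta-p$ has the same form, and the two heights sum to $|S|+r\le n+1\le 2c$. So we may assume that $p$ is short. Use up one copy of $\beta$, replace $f$ by $f+\beta-p$, and add $p$ to $z$ as a piece. The new $f$ lies in $C\cap\ZZ^n$, and the outside weight has dropped by at least $1/2$.

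Case 3 occurs at most $2n$ times. So there are at most $2n+1$ rounds, and at least $5n$ copies of $\beta$ remain. Let $\eta$ be their sum, plus $\sum_{v\in B}\varphi_vv$ if we stopped in Case 2.
\end{claimproof}

For any $\lambda$ and $\eta$ given by Claim~\ref{cl:extract} we have $\lambda+\eta\in\ZZ^n$. Moreover,
\begin{equation}\label{eq:obstruction}
h(\xi)+\sum_{j\in[r]}\{\ell_j(\eta+g-\xi)\}>r-3\sigma\qquad\text{for all }\xi\in\cone(H),\ g\in\Lambda .
\end{equation}
Indeed, the left side is the height of $\xi'=\xi+\fr{\eta+g-\xi}\in\cone(H)$, and $\lambda+\xi'\in C\cap\ZZ^n$. If \eqref{eq:obstruction} failed, then $\lambda+\xi'$ would be short. By~\eqref{eq:coord}, Claim~\ref{cl:absorb} would apply to $\eta-\xi'$. Then $q=a+z+(\lambda+\xi')+(\eta-\xi')$ would be cheap.

\paragraph{The structure of heavy points.}
Inequality~\eqref{eq:obstruction} restricts $H$ severely.

\begin{claim}\label{cl:cayley}
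There is a set $J\subseteq[r]$ with $|J|\geq r-18\sigma$ such that $\ell_j(\Lambda)\subseteq\ZZ$ for every $j\in J$, and $(\ell_j(v))_{j\in J}$ is zero or a standard unit vector for every $v\in H$.
\end{claim}

\begin{claimproof}
Take $\eta$ from Claim~\ref{cl:extract} with $a=0$. Let $E_1$ be the set of all $j$ with $\ell_j(\Lambda)\not\subseteq\ZZ$. For $j\notin E_1$ and $v\in H$ we have $\ell_j(v)\in\{-1,0,1\}$.

Start with $E_2=\emptyset$. While some $v\in H$ has at least two nonzero coordinates outside $E_1\cup E_2$, select it and add all these coordinates to $E_2$. If $v_1,\dots,v_m$ are the selected points, then $|E_2|\geq2m$. We average~\eqref{eq:obstruction} over $\xi=\sum_i\theta_iv_i$ and $g$. Here the $\theta_i\in[0,1]$ and the class of $g$ in the group $G$ from Claim~\ref{cl:absorb} are uniform and independent.
\begin{itemize}
\item The mean of $h(\xi)$ is $m/2\le|E_2|/4$.
\item For $j\in E_2$ the $j$-th fractional part is uniform, so its mean is $1/2$.
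\item For $j\in E_1$, the value $\ell_j(g)$ is uniform on a subgroup of $\RR/\ZZ$ of some order $e\geq2$. So the $j$-th fractional part has mean at most $(e+1)/(2e)\le3/4$.
\end{itemize}
Thus $r-3\sigma<r-(|E_1|+|E_2|)/4$, which gives $|E_1|+|E_2|<12\sigma$.

Every $v\in H$ now has at most one nonzero coordinate outside $E_1\cup E_2$. Let $E_3$ be the set of all $j\notin E_1\cup E_2$ such that $\ell_j(v'_j)=-1$ for some $v'_j\in H$. For $j\in E_3$, put $\theta_j=1-\{\ell_j(\eta)\}$ if $\{\ell_j(\eta)\}>1/2$, and $\theta_j=0$ otherwise. With $\xi=\sum_{j\in E_3}\theta_jv'_j$ we have $\theta_j+\{\ell_j(\eta-\xi)\}\le1/2$ for every $j\in E_3$. So~\eqref{eq:obstruction} with $g=0$ gives $|E_3|<6\sigma$. Take $J=[r]\setminus(E_1\cup E_2\cup E_3)$.
\end{claimproof}

The sets $H_j=\{v\in H:\ell_j(v)=1\}$, for $j\in J$, are pairwise disjoint. For a linearly independent set $S\subseteq H$, let $J_0(S)$ and $J_2(S)$ consist of those $j\in J$ for which $|S\cap H_j|=0$ and $|S\cap H_j|\geq2$, respectively. The functions $\ell_j$ with $j\in J_0(S)$ vanish on $S$. Therefore
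\begin{equation}\label{eq:indep}
|J|-|J_0(S)|+|J_2(S)|\le|S|\le r-|J_0(S)|,\qquad\text{and so}\qquad|J_2(S)|\le18\sigma .
\end{equation}
Call a typical index $i$ \emph{regular} if $\ell_j(\eta_i)\in[3/4,1)$ for all but at most $106\sigma$ indices $j\in J$.

\begin{claim}\label{cl:regular}
At most $2\binom{n}{88\sigma+1}$ typical indices are not regular.
\end{claim}

\begin{claimproof}
Let $I$, $S$ and $\mu$ be as in Claim~\ref{cl:merge}. That claim and~\eqref{eq:indep} give
\[
|J_0(S)|+\sum_{v\in S}(1-\{\mu_v\})\le r-c\le\sigma .
\]
Every $j\in J\setminus J_2(S)$ with $\{\sum_{i\in I}\ell_j(\eta_i)\}<3/4$ contributes more than $1/4$ to the left side, either through $J_0(S)$ or through the unique element of $S\cap H_j$. So this fractional part is below $3/4$ for at most $4\sigma+18\sigma=22\sigma$ indices $j\in J$.

For typical $i$, let $Z_i$ be the set of $j\in J$ with $\ell_j(\eta_i)\in[0,3/4)$. Consider three numbers in $[0,3/4)$. If their three pairwise sums all have fractional part at least $3/4$, then these sums lie in $[3/4,1)$. The sum of all three numbers then lies in $[9/8,3/2)$. So one of these four sums always has fractional part below $3/4$. It follows that $|Z_i\cap Z_{i'}\cap Z_{i''}|\le88\sigma$ for any three distinct typical indices.

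Hence a set of size $88\sigma+1$ is contained in $Z_i$ for at most two indices $i$. So at most $2\binom n{88\sigma+1}$ typical indices have $|Z_i|>88\sigma$. The other typical indices are regular. Indeed, $\ell_j(\eta_i)\geq0$ for $j\in J$. Since the coefficients of $\eta_i$ are below $1$, \eqref{eq:indep} shows that $\ell_j(\eta_i)\geq1$ for at most $18\sigma$ indices $j\in J$.
\end{claimproof}

\paragraph{Parity classes.}
The last claim shows that two regular pieces cannot differ much in parity. Otherwise they would absorb the remainder $\lambda$ of Claim~\ref{cl:extract}.

\begin{claim}\label{cl:parity}
Let $i\ne i'$ be regular, and let $y_i-y_{i'}=2x+w$ with $x\in\ZZ^n$ and $w\in\Lambda$. Then $\ell_j(w)$ is odd for fewer than $232\sigma$ indices $j\in J$.
\end{claim}

\begin{claimproof}
Suppose not. Apply Claim~\ref{cl:extract} with $a=y_i+y_{i'}$ to obtain $z$, $\lambda$ and $\eta$. By~\eqref{eq:obstruction} with $\xi=g=0$, fewer than $12\sigma$ indices $j$ have $\{\ell_j(\eta)\}<3/4$. So for at least $(232-2\cdot106-12)\sigma=8\sigma$ indices $j\in J$,
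\begin{equation}\label{eq:good}
\ell_j(w)\text{ is odd}\qquad\text{and}\qquad\ell_j(\eta_i),\ \ell_j(\eta_{i'}),\ \{\ell_j(\eta)\}\in[3/4,1).
\end{equation}
Put $\lambda^*=(\lambda_i+\lambda_{i'})/2$ and $\eta^*=(\eta_i+\eta_{i'}+w)/2$. Then $\lambda^*+\eta^*=y_{i'}+x+w\in\ZZ^n$. Hence
\[
p=\lambda^*+\fr{\eta^*}\qquad\text{and}\qquad p'=\lambda^*+\lambda+\fr{\eta^*+\eta}
\]
lie in $C\cap\ZZ^n$. For $j$ as in~\eqref{eq:good} we have $\{\ell_j(\eta^*)\}\in[1/4,1/2)$ and $\{\ell_j(\eta^*+\eta)\}\in[0,1/2)$. So $p$ and $p'$ have height at most $1/3+2\sigma+(r-4\sigma)\le c$, that is, they are short. Finally,
\[
q-z-p-p'=\eta+\eta_i+\eta_{i'}-\fr{\eta^*}-\fr{\eta^*+\eta}
\]
lies in $\Lambda$. By~\eqref{eq:coord}, its coordinates are at least $5n-2c-2\geq1$. Claim~\ref{cl:absorb} now shows that $q$ is cheap, a contradiction.
\end{claimproof}

We are ready to count classes modulo $2\ZZ^n$. The map $\pi\colon\Lambda/2\Lambda\to\mathbb F_2^J$ given by $w\mapsto(\ell_j(w)\bmod2)_{j\in J}$ is onto, since it sends $b_j$ to the $j$-th unit vector for $j\in J$. So its fibers have size $2^{r-|J|}\le2^{18\sigma}$.

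By Claim~\ref{cl:cayley}, $\pi$ takes at most $n+1$ values on $H$. Thus the heavy units occupy at most $(n+1)2^{18\sigma}$ classes. There are at most $8n^3$ light units.

At most $32n^3+2\binom n{88\sigma+1}$ pieces have an index that is not regular. Split the others into at most $2^{n-r}\le2^\sigma$ groups according to their class modulo $2\ZZ^n+\Lambda$, and fix one piece in each group. By Claim~\ref{cl:parity}, any piece of the group differs from the fixed one, modulo $2\ZZ^n$, by some $w\in\Lambda$ such that $\pi(w)$ has fewer than $232\sigma$ nonzero entries. So these pieces occupy at most
\[
2^{19\sigma}\sum_{e<232\sigma}\binom ne
\]
classes. All these numbers are small, and Theorem~\ref{thm:support}(a) follows.

\appendix

\section{The algorithm}\label{app:algo}

Here we derive Theorem~\ref{thm:algo} from Theorem~\ref{thm:support}(a). Grouping the summands by residue classes is due to Koana and Kumabe~\cite{KK}. Guessing the classes in use with the help of a support bound follows~\cite{JOS}. We need three known facts.

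\begin{enumerate}
\item[(i)] If $\Rc\subseteq\RR^d$ is a lattice polytope and $k\geq1$, then every integer point of $kd\Rc$ is a sum of $k$ integer points of $d\Rc$~\cite{EW,BGT}.
\item[(ii)] The vertices of the integer hull of a polytope in $\RR^d$ of encoding size $E$ can be listed in time $E^{d^{\Oh(1)}}$~\cite{CHKM,Hartmann}. By brute force, an inequality description of the hull is then obtained in time $E^{d^{\Oh(1)}}$ as well.
\item[(iii)] Feasibility of an integer linear program with $p$ variables and encoding size $E$ can be decided in time $p^{\Oh(p)}E^{\Oh(1)}$~\cite{Kannan}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
Let $S=F(d,s)^{\Oh(1)}$ be the bound from Theorem~\ref{thm:support}(a). For $\tau\in\{0,\dots,d-1\}^d$, let $X_\tau=\Pc\cap(\tau+d\ZZ^d)$ and $C_\tau=\cone(X_\tau\times\{1\})$. The convex hull of $X_\tau$ is $\tau+d\Rc_\tau$, where $\Rc_\tau$ is the integer hull of $(\Pc-\tau)/d$. So by~(ii) we can compute inequality descriptions of all the cones $C_\tau$. For each of the $d^{dS}$ tuples $(\tau_1,\dots,\tau_S)$, we use~(iii) to test the system
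\[
z_1+\dots+z_S=q,\qquad(z_i,k_i)\in C_{\tau_i}\cap\ZZ^{d+1}\quad\text{for }i\in[S].
\]
We accept if one of these systems is feasible.

If $q\in\IntCone(\Pc\cap\ZZ^d)$, then $q=\sum_{i\in[S]}k_ix_i$ with $x_i\in\Pc\cap\ZZ^d$ and integers $k_i\geq0$. So $z_i=k_ix_i$ solves the system for $\tau_i=x_i\bmod d$.

Conversely, take a solution of one of the systems. If $k_i=0$, then $z_i=0$. Otherwise $z_i-k_i\tau_i$ is an integer point of $k_id\Rc_{\tau_i}$. By~(i), $z_i$ is then a sum of $k_i$ integer points of $\tau_i+d\Rc_{\tau_i}\subseteq\Pc$. Hence $q\in\IntCone(\Pc\cap\ZZ^d)$.

Each system has $(d+1)S$ variables. Since $d\le F(d,s)$, the total running time is
\[
2^{F(d,s)^{\Oh(1)}}\cdot\enc(\Pc,q)^{d^{\Oh(1)}}\le\enc(\Pc,q)^{(2d/s)^{\Oh(s)}}.\qedhere
\]
\end{proof}

\end{document}
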